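# Polynomial-size second-order cone representations for the hyperbolicity cones of elementary symmetric polynomials and their dual cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperbolicity cone of the elementary symmetric polynomial $E_k$ in $n$ variables is known to have a semi-definite representation of polynomial size, built from matrix blocks of order about $n$.

We show that blocks of order two suffice. For all $1\le k\le n$, this cone and its dual cone have exact second-order cone representations, with real coefficients, of size $O(n^c)$. The constant $c$ is large, but it does not depend on $k$. As consequences, derivative cones of polyhedral cones have second-order cone representations of polynomial size, and the cone of $E_k$ has $\varepsilon$-accurate linear programming relaxations of size $n^{O(1)}\log(1/\varepsilon)$.

## 1 Introduction

We work in $\mathbb R^n$ with the standard inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $\mathbf 1$ for the all-ones vector, $E_k$ for the $k^{th}$ elementary symmetric polynomial, and $K_{E_k}$ for its closed hyperbolicity cone in direction $\mathbf 1$. The cones
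$$\mathbb R^n_+=K_{E_n}\subseteq K_{E_{n-1}}\subseteq\dots\subseteq K_{E_1}$$
are the derivative relaxations of the orthant (see [15]).

**Definition 1.1.** The *dual* of a cone $K\subseteq\mathbb R^n$ is $K^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}$.

Zinchenko [20] represented $K_{E_{n-1}}$ and its dual by linear matrix inequalities, using a decomposition of the cone into simpler pieces. Sanyal [16] showed that $K_{E_{n-1}}$ is a linear section of a positive semi-definite cone. Brändén [6] showed the same for every $K_{E_k}$, and Kummer [12] reduced the order of the matrices to $\binom n{k-1}$. With auxiliary variables, Saunderson and Parrilo [18] represented every $K_{E_k}$ and $K_{E_k}^*$, $k<n$, in size $O(\min\{k,n-k\}n^2)$, using blocks of order about $n$. For general hyperbolicity cones, a recent preprint [14] reports that semi-definite representations need not exist.

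Less is known when only blocks of order two are allowed, that is, for second-order cone programming. This is a real restriction: the cone $\mathbb S^3_+$ of positive semi-definite $3\times3$ matrices has no such representation (see [7]). Scheiderer [19] proved that hyperbolicity cones with smooth boundary have one, without a bound on its size. For $K_{E_k}$ one can unroll the Marcus–Lopes recursion for $E_k/E_{k-1}$ (see [13] and [6, (2.1)]). The resulting constraints are indexed by the subsets of fewer than $k$ variables, so there are exponentially many when $k$ is near $n/2$.

We prove that, for all $1\le k\le n$, both $K_{E_k}$ and $K_{E_k}^*$ have exact second-order cone representations of size $O(n^c)$, where $c$ is an absolute constant (Theorem 6.3). To our knowledge, no earlier representation for general $k$ has both polynomial size and blocks of bounded order. This is an existence result over the reals with a large exponent. It does not improve the total size in [18] when large blocks are allowed.

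The proof uses maps that multiply each $E_j$ by a positive constant, and hence preserve $K_{E_k}$, while moving the coordinates apart. One such step is expressible with $2\times2$ blocks if it is short compared with the gaps between the coordinates (Section 5). The gaps grow geometrically, so polynomially many steps lead from exponentially small gaps to a region where the cone is easy to describe (Section 4). An exponentially small shift creates the initial gaps, and the error it causes is absorbed exactly (Section 6).

## 2 The hyperbolicity cones of elementary symmetric polynomials

Put $E_0=1$, and $E_j=0$ when $j$ is negative or exceeds the number of arguments. Let $x_{-i}$ be $x$ with coordinate $i$ deleted, and let $\mathbb R^n_\downarrow=\{x:x_1\ge\dots\ge x_n\}$.

**Fact 2.1** ([8], [15]). $K_{E_k}=\{x:E_1(x)\ge0,\dots,E_k(x)\ge0\}$. This is a closed convex cone, and $E_k$ vanishes on its boundary.

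For $k\ge2$ it follows that $|x|\le E_1(x)$ on $K_{E_k}$, so the cone is pointed.

**Fact 2.2** ([20, Theorem 6.1]). If $k\ge2$ and $x\in K_{E_k}$, then $x_{-i}\in K_{E_{k-1}}\subseteq\mathbb R^{n-1}$ for every $i$.

**Lemma 2.3.** *Let $x\in K_{E_k}\cap\mathbb R^n_\downarrow$. Then $x_k+\dots+x_n\ge0$, $\;|x_i|\le nx_k$ for $i\ge k$, and $E_{k-1}(x)\ge x_1\cdots x_{k-1}$.*

*Proof.* Delete the first $k-1$ coordinates and use Fact 2.2 to get the first claim. The second follows from it and the ordering. The third follows by induction on $k$, since $E_{k-1}(x)=x_1E_{k-2}(x_{-1})+E_{k-1}(x_{-1})$ and $x_{-1}\in K_{E_{k-1}}$. ∎

Until Theorem 6.3 we assume $n\ge20$ and $2\le k\le n-1$. **All constants in $O(\cdot)$ are absolute.** When $x_1,\dots,x_{k-1}>0$ we use the coordinates $\zeta=(w,u)$, where
$$w=(1/x_1,\dots,1/x_{k-1}),\qquad u=(x_k,\dots,x_n).$$
In these coordinates
$$w_1\cdots w_{k-1}\,E_j(x)=\sum_{i\ge0}E_i(w)E_{i+j-k+1}(u).\tag{2.1}$$
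Hence the *ratio functional* $\rho=E_k/E_{k-1}$ is
$$\rho=\frac PQ,\qquad P=\sum_{j\ge0}E_j(w)E_{j+1}(u),\qquad Q=\sum_{j\ge0}E_j(w)E_j(u).$$
We also put
$$W=E_1(w),\qquad h(u)=E_1(u)^2-E_2(u)=\tfrac12\big(E_1(u)^2+|u|^2\big).$$
For $x\in K_{E_k}\cap\mathbb R^n_\downarrow$ with $x_k>0$, Lemma 2.3 gives $Q\ge1$ and $h(u)\le n^3x_k^2$. If in addition $h(u)=1$, then
$$x_k\ge n^{-2},\qquad |x_i|\le\sqrt2\quad(i\ge k).\tag{2.2}$$

## 3 Second-order cone representability and the dual cones

**Definition 3.1.** A *second-order cone (SOC) representation of size $N$* of a cone $K$ is a description
$$K=\{x:\ \exists v\text{ such that }(x,v)\in\mathcal V,\ \mathcal A(x,v)\succeq0\}.$$
Here $\mathcal V$ is a linear subspace, and $\mathcal A$ is a linear map into symmetric block-diagonal matrices of order at most $N$ whose blocks have order at most two.

The next proposition is standard (compare [3], [1]).

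**Proposition 3.2.** *Let $K\neq\{0\}$ be a closed pointed cone with an SOC representation of size $N$. Then $K=\pi(\mathcal L\cap\mathcal S)$, where*

- *$\mathcal S$ is the cone of positive semi-definite matrices with a fixed block pattern, of total order at most $N$ and with blocks of order at most two;*
- *$\mathcal L$ is a subspace that contains a positive definite matrix;*
- *$\pi$ is linear and vanishes at no nonzero point of $\mathcal L\cap\mathcal S$.*

*Moreover, $K^*$ has an SOC representation of size $N$.*

*Proof.* Take a representation of least size. Since $K$ is pointed, $\mathcal A(x,v)=0$ forces $x=0$ on $\mathcal V$. So $x$ is a linear function $\pi$ of the matrix $\mathcal A(x,v)\in\mathcal L:=\mathcal A(\mathcal V)$.

Let $Z_0$ be in the relative interior of $\mathcal L\cap\mathcal S$. Every matrix in $\mathcal L\cap\mathcal S$ vanishes on $\ker Z_0$. If $Z_0$ were singular, we could impose this by linear equations and shrink the blocks. Hence $Z_0\succ0$.

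Suppose that $0\ne R\in\mathcal L\cap\mathcal S$ and $\pi R=0$. If $Z\in\mathcal L$ is positive semi-definite on $\ker R$ and $t>0$, then $Z+tZ_0+sR\succeq0$ for large $s$. As $K$ is closed, $\pi Z\in K$. Compressing the blocks to $\ker R$ would thus give a smaller representation, a contradiction.

Finally, strict feasibility and conic duality give $K^*=\{y:\pi^*y\in\mathcal S+\mathcal L^\perp\}$. ∎

We construct representations from identities between functions of two points. For a function $f$ on a set $\Omega$ and $x,y\in\Omega$, write $\Delta f=f(x)-f(y)$. If $f$ is differentiable near $\Omega$, put
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

**Definition 3.3.** A *square* on $\Omega$ is a function $\alpha(x)\beta(y)(\Delta f)^2$ on $\Omega\times\Omega$, where $\alpha\ge0$, $\beta\ge0$ and $f$ are arbitrary functions on $\Omega$. We write $S\sqsupseteq S'$, or $S'\sqsubseteq S$, if $S-S'$ is a sum of $n^{O(1)}$ squares.

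The relation is preserved when we multiply by $\alpha(x)\beta(y)$ with $\alpha,\beta\ge0$, or substitute $(Tx,Ty)$ for $(x,y)$ with any map $T$. Weights may also be increased: if $S\sqsupseteq0$, $0\le\alpha\le\alpha'$ and $0\le\beta\le\beta'$, then $\alpha\beta S\sqsubseteq\alpha'\beta'S$. This holds because $\alpha'\beta'-\alpha\beta=(\alpha'-\alpha)\beta'+\alpha(\beta'-\beta)$.

The next lemma absorbs error terms. It is a quantitative form of a device used by Scheiderer [19, Section 3].

**Lemma 3.4.** *If $|\alpha|,|\beta|\le1$, then $\alpha(x)\beta(y)\,\Delta f\,\Delta g\sqsubseteq\frac12\big((\Delta f)^2+(\Delta g)^2\big)$.*

*Proof.* The difference is $\frac{1-\alpha\beta}4(\Delta(f+g))^2+\frac{1+\alpha\beta}4(\Delta(f-g))^2$, and
$$2(1\pm\alpha\beta)=(1+\alpha)(1\pm\beta)+(1-\alpha)(1\mp\beta).\qquad∎$$

The passage from squares to representations follows the factorization theorem of Gouveia, Parrilo and Thomas [9].

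**Proposition 3.5.** *Let $\mathcal P\subseteq\{x\in\mathbb R^n_\downarrow:x_k\ge0\}$ be a cone defined by $O(n)$ linear inequalities and containing a vector with positive coordinates. Put $\mathcal K=\{x\in\mathcal P\cap K_{E_k}:x_k>0\}$. Suppose that $-D_\rho\sqsupseteq0$ on a set $\Omega\subseteq\mathcal K$ that meets every ray of $\mathcal K$. Then some cone $C$ with $\mathcal K\subseteq C\subseteq K_{E_k}$ has an SOC representation of size $n^{O(1)}$.*

*Proof.* A square is the trace inner product of the positive semi-definite matrices
$$\alpha(x)\binom1{f(x)}\binom1{f(x)}^{T}\quad\text{and}\quad\beta(y)\binom{-f(y)}1\binom{-f(y)}1^{T}.$$
By homogeneity, $\langle\nabla\rho(y),y\rangle=\rho(y)$. So the hypothesis gives $n^{O(1)}$ maps $Y_j,B_j:\Omega\to\mathbb S^2_+$ with
$$\langle\nabla\rho(y),x\rangle=\rho(x)+\sum_j\langle Y_j(x),B_j(y)\rangle\qquad(x,y\in\Omega).\tag{3.1}$$
Let $C$ consist of those $x\in\mathcal P$ for which there are $s\ge0$ and $Z_j\in\mathbb S^2_+$ such that
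$$\langle\nabla\rho(y),x\rangle=s+\sum_j\langle Z_j,B_j(y)\rangle\quad\text{for all }y\in\Omega .$$
These equations define a linear subspace, so this is an SOC representation. By (3.1), $C\supseteq\mathcal K$.

Let $x\in\mathcal P\setminus K_{E_k}$, and choose $e\in\Omega$ with positive coordinates. The open segment from $e$ to $x$ contains a boundary point $y$ of $K_{E_k}$, and $y\in\mathcal K$. We have $\langle\nabla\rho(y),y\rangle=0$. Since $\nabla\rho$ is constant on rays, (3.1) gives $\langle\nabla\rho(y),e\rangle\ge\rho(e)>0$. Therefore $\langle\nabla\rho(y),x\rangle<0$, and $x\notin C$. ∎

## 4 Estimates for the ratio functional

### 4.1 Bounds for error terms

Let $\hat D_f$ be the analogue of $D_f$ in the coordinates $\zeta$. Put
$$R_1=\sum_{i<k}\frac{(\Delta w_i)^2}{w_i(x)}=\sum_{i<k}\frac{(x_i-y_i)^2}{x_iy_i^2},\qquad R_2=\sum_{i\ge k}(x_i-y_i)^2 .$$
The $i^{th}$ term of $R_1$ is $D_{w_i}$, so the chain rule gives
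$$D_f=\hat D_f+\sum_{i<k}\frac{\partial f}{\partial w_i}(y)\,\frac{(\Delta w_i)^2}{w_i(x)}.\tag{4.1}$$

**Definition 4.1.** Let $H\ge2$. An *$H$-expression* is a sum of at most $n^4$ terms. Each term is a constant times at most five factors $E_j(\ell_1,\dots,\ell_m)$, where $m\le n$ and the $\ell_i$ are linear forms in $\zeta$. The constants and the coefficients of the $\ell_i$ have absolute value at most $H$.

A quotient of two $H$-expressions is *$H$-tame on $\Omega$* if, throughout $\Omega$, all $|\zeta_i|\le H$ and the denominator is at least $1/H$.

**Lemma 4.2.** *There is a number $1\le A=(nH)^{O(n)}$, depending only on $n$ and $H$, such that every $H$-tame function $f$ satisfies the following on $\Omega$.*

1. *$f$ and its first partial derivatives, in either system of coordinates, are bounded by $A$.*
2. *$\Delta f=\sum_i\Theta_i\Delta\zeta_i$, where each $\Theta_i$ is a sum of $n^{O(1)}$ products $\alpha(x)\beta(y)$ with $|\alpha|,|\beta|\le A$.*
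3. *$\hat D_f\sqsubseteq A|\Delta\zeta|^2$ and $D_f\sqsubseteq A(R_1+R_2)$.*

*The bounds on the numbers of products and squares do not depend on $H$.*

*Proof.* Part 1 is immediate. Call $\Theta(x,y)$ *admissible* if it is a sum of $n^{O(1)}$ products $\alpha(x)\beta(y)$ with factors bounded by $(nH)^{O(n)}$. We claim that
$$\hat D_f=\sum_{i,j}\Theta_{ij}\,\Delta\zeta_i\,\Delta\zeta_j\quad\text{with admissible }\Theta_{ij}.\tag{4.2}$$
Each $\Delta\zeta_j$ is admissible and $\Delta f=\langle\nabla_\zeta f(y),\Delta\zeta\rangle+\hat D_f$. So (4.2) implies part 2.

For $a,b\in\mathbb R^m$, telescoping twice gives
$$D_{E_j}(a,b)=\sum_{p<i}(a_p-b_p)(a_i-b_i)\,E_{j-2}(a_1,\dots,a_{p-1},b_{p+1},\dots,b_{i-1},b_{i+1},\dots,b_m).$$
The last factor splits as $E_{j-2}(a',b')=\sum_sE_s(a')E_{j-2-s}(b')$. Substituting the linear forms proves (4.2) for a single factor $E_j(\ell_1,\dots,\ell_m)$.

The general case follows by linearity and the identities
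$$\hat D_{fg}=f(y)\hat D_g+g(y)\hat D_f+\Delta f\,\Delta g,\qquad \hat D_{1/f}=\frac{(\Delta f)^2}{f(x)f(y)^2}-\frac{\hat D_f}{f(y)^2}.$$
These are nested only to bounded depth, so the number of products remains $n^{O(1)}$.

Lemma 3.4 turns (4.2) into the first bound of part 3. The second follows from (4.1) and $|\Delta w|^2\sqsubseteq HR_1$. ∎

### 4.2 The region with $k-1$ large coordinates

**Proposition 4.3.** *There is $0<\eta<1$, with $1/\eta=n^{O(n)}$, such that on*
$$\Omega_*=\{x:\ x_1,\dots,x_{k-1}>0,\ h(u)=1,\ W\le\eta\}$$
*we have $Q>0$ and*

1. *$-D_\rho\sqsupseteq\frac14\big(R_1+W(y)R_2\big)$;*
2. *$\partial\rho/\partial x_j-\partial\rho/\partial x_i\ge\frac12$ whenever $i<k\le j$.*

*Proof.* Assume $\eta\le1/(8n)$. Then $|E_j(w)E_j(u)|\le(2nW)^j\le4^{-j}$, so $Q\ge\frac12$. Define $G$ by
$$\rho=E_1(u)-Wh(u)+G.$$
Multiplying by $Q$ and cancelling the terms of degree at most one in $w$, we find
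$$GQ=\sum_{j\ge2}E_j(w)\big[E_{j+1}(u)-E_1(u)E_j(u)\big]+Wh(u)\sum_{j\ge1}E_j(w)E_j(u).$$
Now use $jE_j(w)=\sum_bw_bE_{j-1}(w_{-b})$, twice in the first sum and once in the second. This gives $G=\sum_{a,b}w_aw_bG_{ab}$, where each $G_{ab}$ is $2$-tame on $\Omega_*$.

Below, $1\le A=n^{O(n)}$ is a sufficiently large number independent of $\eta$. By Lemma 4.2, $|\partial G/\partial\zeta_i|\le A\eta$ for all $i$. Direct expansion gives
$$\hat D_G=\sum_{a,b}G_{ab}(x)\Delta w_a\Delta w_b+\sum_{a,b}\big(w_a(y)\Delta w_b+w_b(y)\Delta w_a\big)\Delta G_{ab}+\sum_{a,b}w_a(y)w_b(y)\hat D_{G_{ab}}.$$
By Lemmas 3.4 and 4.2, the three sums are bounded in the order $\sqsubseteq$ by
$$A|\Delta w|^2,\qquad AW(y)\big(\eta^{-1/2}|\Delta w|^2+\eta^{1/2}|\Delta\zeta|^2\big),\qquad A\eta\,W(y)|\Delta\zeta|^2,$$
respectively. For the second sum, factor out $W(y)$ and apply Lemma 3.4 to $\eta^{-1/4}w_a$ and $\eta^{1/4}\zeta_i$.

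Since $W(y)\le\eta$ and $|\Delta w|^2\sqsubseteq\eta R_1$, formula (4.1) yields
$$D_G\sqsubseteq5A\eta\,R_1+2A\sqrt\eta\,W(y)R_2 .$$
On the other hand, $h=1$ on $\Omega_*$, so
$$D_{Wh}=D_W+W(y)D_h=R_1+W(y)h(\Delta u)\sqsupseteq R_1+\tfrac12W(y)R_2 .$$
As $-D_\rho=D_{Wh}-D_G$, part 1 holds with $\eta=(8nA)^{-2}$.

For part 2, if $i<k$ then $\partial\rho/\partial x_i=w_i^2(1-\partial G/\partial w_i)\le2\eta^2$. If $j\ge k$ then
$$\partial\rho/\partial x_j=1-W(E_1(u)+x_j)+\partial G/\partial x_j\ge1-3\eta-A\eta.\qquad∎$$

Fix this $\eta$ and put $M=n^3/\eta$. By (2.2),
$$x\in K_{E_k}\cap\mathbb R^n_\downarrow,\quad x_{k-1}\ge Mx_k>0,\quad h(u)=1\quad\Longrightarrow\quad x\in\Omega_*.\tag{4.3}$$

## 5 Maps that preserve the cones and separate the coordinates

For $\epsilon>0$ let $B=I+\epsilon\mathbf 1\mathbf 1^T$. Let $T_\epsilon x=(\lambda_1,\dots,\lambda_n)$ list the eigenvalues of $B^{1/2}\operatorname{Diag}(x)B^{1/2}$ in nonincreasing order, and put $s_l=\lambda_1+\dots+\lambda_l$.

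**Fact 5.1.**

1. $E_j(T_\epsilon x)=(1+j\epsilon)E_j(x)$. In particular, $T_\epsilon$ maps $K_{E_k}$ into itself and $s_n=(1+\epsilon)E_1$.
2. If $x\in\mathbb R^n_\downarrow$, then $\lambda_a=\theta_ax_a$ with $1\le\theta_a\le1+n\epsilon$.
3. Each $s_l$ is a convex, symmetric, positively homogeneous function of $x$.

Part 1 holds because the principal minors of $B$ of order $j$ equal $1+j\epsilon$. Part 2 is Ostrowski's theorem on congruences [10, Theorem 4.5.9]. Convexity in part 3 is Ky Fan's maximum principle.

Thus $T_\epsilon$ is the action of a multiplier sequence on the roots of a polynomial. Maps of this kind were studied in connection with majorization in [5]. Linear matrix maps and majorization also drive the recursions of [18].

**Definition 5.2.** Let $\gamma>0$. A vector $x$ is *$\gamma$-separated* if $x_1>\dots>x_n$, and $|\log(x_i/x_j)|\ge\gamma$ whenever $i\ne j$ and $x_ix_j>0$.

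In the rest of this section,
$$\bar\gamma=\min\{\gamma,1\},\qquad\epsilon=\bar\gamma n^{-4}.$$
Since $1-e^{-\gamma}\ge\bar\gamma/2$, Fact 5.1(2) shows that for $\gamma$-separated $x$ and $i\ne a$,
$$|x_a-x_i|\ge\tfrac{\bar\gamma}2\max\{|x_a|,|x_i|\},\qquad|\lambda_a-x_i|\ge\tfrac{\bar\gamma}4\max\{|\lambda_a|,|x_i|\}>0.\tag{5.1}$$

### 5.1 Growth of the gaps

For roots of one sign, multiplier sequences do not decrease the smallest logarithmic gap (see [11]). We need a definite increase, and both signs.

**Lemma 5.3.** *If $x$ is $\gamma$-separated, then $T_\epsilon x$ is $(\gamma+\bar\gamma n^{-10})$-separated.*

*Proof.* Signs are preserved, and $T_\epsilon$ commutes with negation followed by reversal of the coordinates. So it suffices to consider neighbours $x_a>x_{a+1}>0$. Their gap $g=\log(x_a/x_{a+1})$ becomes $g+\log\theta_a-\log\theta_{a+1}$.

*Case 1: $g\ge\gamma+\bar\gamma n^{-2}$.* The new gap is at least $g-n\epsilon\ge\gamma+\bar\gamma n^{-10}$.

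*Case 2: $\gamma\le g<\gamma+\bar\gamma n^{-2}$.* Put $\phi_b(t)=\sum_{i\ne b}x_i/(t-x_i)$ for $b\in\{a,a+1\}$. By (5.1),
$$|\phi_b(\lambda_b)|\le\frac{4n}{\bar\gamma},\qquad|\phi_b(\lambda_b)-\phi_b(x_b)|\le n\cdot\frac4{\bar\gamma}\cdot\frac{2n\epsilon}{\bar\gamma}=\frac8{n^2\bar\gamma}.\tag{5.2}$$
The characteristic equation of $\operatorname{Diag}(x)B$ gives $(\lambda_b-x_b)(1-\epsilon\phi_b(\lambda_b))=\epsilon x_b$. Hence
$$\log\theta_b=\psi(\phi_b(\lambda_b)),\qquad\psi(s)=\log\Big(1+\frac\epsilon{1-\epsilon s}\Big).$$
For $|s|\le4n/\bar\gamma$ we have $\psi'(s)\ge\epsilon^2/2$.

We now bound $\phi_a(x_a)-\phi_{a+1}(x_{a+1})$ from below. Coordinates $x_i\le0$ contribute nonnegative amounts. For $x_i>0$,
$$\frac{x_i}{x_b-x_i}=f\big(\log(x_b/x_i)\big)-\tfrac12,\qquad f(s)=\tfrac12\coth(s/2).$$
The function $f$ is odd. On $(0,\infty)$ it is convex and decreasing, with $f(s)\ge\max\{1/s,1/2\}$ and $|f'(s)|\le s^{-2}$.

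The pair $a,a+1$ contributes $2f(g)$. The $j^{th}$ further positive coordinate on either side contributes $f(d+g)-f(d)$ for some $d\ge j\gamma$. By convexity this is at least the negative number $f(j\gamma+g)-f(j\gamma)$. Therefore
$$\begin{aligned}\phi_a(x_a)-\phi_{a+1}(x_{a+1})&\ge2f(g)+2\sum_{j=1}^{n-1}\big[f(j\gamma+g)-f(j\gamma)\big]\\&=2f(n\gamma)+2\sum_{j=1}^{n}\big[f(j\gamma+g-\gamma)-f(j\gamma)\big]\ \ge\ \frac2{n\bar\gamma}-\frac4{n^2\bar\gamma}.\end{aligned}$$
By (5.2) and $n\ge20$, it follows that $\phi_a(\lambda_a)-\phi_{a+1}(\lambda_{a+1})\ge1/(n\bar\gamma)$. So the gap grows by at least $\epsilon^2/(2n\bar\gamma)\ge\bar\gamma n^{-10}$. ∎

In particular, the eigenvalues are simple, and $T_\epsilon$ is differentiable at every $\gamma$-separated point.

### 5.2 Sums of the largest eigenvalues

**Lemma 5.4.** *For $1\le l<n$, the function $D_{s_l}$ is a sum of at most $2n^4$ squares on the set of $\gamma$-separated vectors.*

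*Proof.* Let $o_a$ be orthonormal eigenvectors of $B^{1/2}\operatorname{Diag}(x)B^{1/2}$. Put $v_a=B^{1/2}o_a$ and $z_a=B^{-1/2}o_a$, so that
$$\sum_av_av_a^T=B,\qquad\sum_az_az_a^T=B^{-1},\qquad\sum_a\lambda_az_az_a^T=\operatorname{Diag}(x).\tag{5.3}$$
We have $\operatorname{Diag}(x)v_a=\lambda_az_a$ and $v_a=z_a+\epsilon\sigma_a\mathbf 1$, where $\sigma_a=\langle\mathbf 1,z_a\rangle$ and $|\sigma_a|\le n$. For $i\ne a$, these equations and (5.1) give
$$z_{a,i}=\frac{\epsilon\sigma_ax_i}{\lambda_a-x_i},\qquad v_{a,i}=\frac{\epsilon\sigma_a\lambda_a}{\lambda_a-x_i},\qquad|z_{a,i}|,|v_{a,i}|\le4n^{-3}.\tag{5.4}$$

The matrix $O_{ab}=\langle v_a(y),z_b(x)\rangle$ is orthogonal, and $\langle\nabla\lambda_a(y),x\rangle=\sum_b\lambda_b(x)O_{ab}^2$. With $\tau=(x_l+x_{l+1})/2$ we therefore get
$$D_{s_l}(x,y)=\sum_{a\le l<b}(\tau-\lambda_b(x))O_{ab}^2+\sum_{b\le l<a}(\lambda_b(x)-\tau)O_{ab}^2 .\tag{5.5}$$
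Negating and reversing $x$ and $y$, and replacing $l$ by $n-l$, exchanges the two sums. So it suffices to write the first sum with $n^4$ squares.

A prime will denote the first $l$ coordinates, and a double prime the remaining ones. Define
$$V(y)=\sum_{a\le l}v_a'(y)v_a'(y)^T,\qquad U(x)=\sum_{b>l}(\tau-\lambda_b(x))\,z_b''(x)z_b''(x)^T.$$
By (5.3) and (5.4), the entries of $V-I$ have absolute value at most $\epsilon+16n^{-5}$. So $V$ is strictly diagonally dominant.

The matrix $U$ is diagonally dominant as well. By (5.3), for $i,j>l$,
$$U_{ij}=(\tau-x_i)I_{ij}-\frac{\tau\epsilon}{1+n\epsilon}+\sum_{a\le l}(\lambda_a-\tau)z_{a,i}z_{a,j}.$$
Let $m_i=\max\{|x_l|,|x_i|\}$. Then $|\tau|\le m_i$ and $\tau-x_i\ge(x_l-x_i)/2\ge\bar\gamma m_i/4$. Also $|\lambda_l-x_l|\le n\epsilon|x_l|\le x_l-\tau$, so $0\le\lambda_a-\tau\le\lambda_a-x_i$ for $a\le l$. By (5.4), $|(\lambda_a-\tau)z_{a,i}|\le n\epsilon m_i$. The last two terms of $U_{ij}$ thus have total absolute value at most $2\epsilon m_i$. Summed over a row, this is at most $2n\epsilon m_i<\tau-x_i$, as required.

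Since $V$ is invertible, $v_1',\dots,v_l'$ form a basis. Hence at each point there is a matrix $X$ with $v_a''=Xv_a'$ for all $a\le l$. For $b>l$, the vector $z_b$ is orthogonal to $v_1,\dots,v_l$, so $z_b'=-X^Tz_b''$. Consequently
$$O_{ab}=-z_b''(x)^T(\Delta X)\,v_a'(y)\qquad(a\le l<b),$$
and the first sum in (5.5) equals $\operatorname{tr}\big[U(x)(\Delta X)V(y)(\Delta X)^T\big]$.

A symmetric diagonally dominant matrix with nonnegative diagonal is a nonnegative combination of the matrices $pp^T$, where $p$ runs over the fixed vectors $e_i$ and $e_i\pm e_j$, $i<j$ (see [2]). Write $U(x)=\sum_p\alpha_p(x)pp^T$ and $V(y)=\sum_{\tilde p}\beta_{\tilde p}(y)\tilde p\tilde p^T$ in this way. The trace becomes
$$\sum_{p,\tilde p}\alpha_p(x)\beta_{\tilde p}(y)\big(\Delta(p^TX\tilde p)\big)^2,$$
which has at most $n^4$ terms. ∎

## 6 On the representation of the hyperbolicity cones and their dual cones

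### 6.1 Decomposition of the cone

As in [20], we cut the cone into pieces and treat them separately. Our pieces are
$$\begin{aligned}\mathcal K_1&=\{x\in K_{E_k}\cap\mathbb R^n_\downarrow:\ x_k>0,\ x_{k-1}\ge Mx_k\},\\ \mathcal K_2&=\{x\in K_{E_k}\cap\mathbb R^n_\downarrow:\ x_k>0,\ x_{k-1}\le Mx_k\}.\end{aligned}$$
Both have the form required in Proposition 3.5.

**Proposition 6.1.** *$-D_\rho\sqsupseteq0$ on a subset of $\mathcal K_1$ that meets every ray of $\mathcal K_1$.*

*Proof.* Normalize by $h(u)=1$, then apply (4.3) and Proposition 4.3. ∎

**Proposition 6.2.** *$-D_\rho\sqsupseteq0$ on a subset of $\mathcal K_2$ that meets every ray of $\mathcal K_2$.*

*Proof.* We use a parameter $0<\delta\le1/n$, chosen in Step 4. The numbers $\Pi,A_1,\kappa,A_2$ below do not depend on $\delta$.

*Step 1: moving $\mathcal K_2$ into $\Omega_*$.* Define an invertible linear map $L$ by
$$(Lx)_i=x_i+\delta(n-i)\,x_{\min\{i,k\}}.$$
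Let $x\in\mathcal K_2$. Then $Lx-x\ge0$, so $Lx\in K_{E_k}$. With $m=x_{\min\{i,k\}}$ we have $(Lx)_i-(Lx)_{i+1}\ge\delta m$. By Lemma 2.3, both coordinates have absolute value at most $2nm$. Hence $Lx$ is $\gamma_0$-separated for $\gamma_0=\delta/(2n)$.

Define
$$\gamma_{t+1}=\gamma_t+\bar\gamma_tn^{-10},\qquad\epsilon_t=\bar\gamma_tn^{-4},\qquad x^0=Lx,\qquad x^{t+1}=T_{\epsilon_t}x^t,$$
and let $r$ be the first index with $\gamma_r\ge\log M$. By Fact 5.1 and Lemma 5.3, $x^t$ lies in $K_{E_k}$ and is $\gamma_t$-separated. The numbers $\gamma_t$ grow geometrically up to $1$ and linearly afterwards, so
$$r=O\big(n^{10}\log(nM/\delta)\big).\tag{6.1}$$
Moreover, $\sum_{t<r}\epsilon_t=n^6(\gamma_r-\gamma_0)\le n^6(1+\log M)$. Put
$$\Pi=\exp\big(n^7(1+\log M)\big),\qquad\mu_{t,j}=\prod_{s<t}(1+j\epsilon_s).$$
For $t\le r$ and $0\le j\le n$, Fact 5.1 gives
$$E_j(x^t)=\mu_{t,j}E_j(x^0),\qquad1\le\mu_{t,j}\le\Pi,\qquad x_i^r=\theta_ix_i^0\ \text{ with }1\le\theta_i\le\Pi .$$

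All these maps are positively homogeneous. So the set $\Omega$ of those $x\in\mathcal K_2$ with $h(u(x^r))=1$ meets every ray of $\mathcal K_2$. Let $\Omega_t=\{x^t:x\in\Omega\}$.

By (4.3), $\Omega_r\subseteq\Omega_*$. Apply (2.2) to $x^r$, and note that $x^0_{k-1}\le2Mx_k^0\le3M$. This gives
$$W\ge\frac1{3M\Pi}\ \text{ on }\Omega_r;\qquad\qquad w_i\le n^2\Pi\ \ (i<k),\quad|x_i|\le\sqrt2\ \ (i\ge k)\ \text{ on }\Omega_0.\tag{6.2}$$

*Step 2: the last stage.* We shall add to $\rho$ a small multiple of the convex function $q(x)=\sum_i1/(x_i+2)$. This term will later absorb the error caused by $L$. Put
$$q_t=\frac{\sum_j(n-j)2^{n-j-1}E_j/\mu_{t,j}}{\sum_j2^{n-j}E_j/\mu_{t,j}},\qquad F_t=\frac{\mu_{t,k-1}}{\mu_{t,k}}\,\rho+\kappa q_t ,$$
where $\kappa>0$ is specified below. These rational functions are symmetric, and
$$F_0=\rho+\kappa q,\qquad F_t=F_{t+1}\circ T_{\epsilon_t}.$$
At $x^t$ the denominator of $q_t$ equals $\prod_i(x_i^0+2)>0$, so $F_t$ is smooth near $\Omega_t$.

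Let $\Omega_r'\subseteq\Omega_*$ be obtained from $\Omega_r$ by all permutations of the coordinates that preserve the index set $\{1,\dots,k-1\}$. Multiply the numerator and denominator of $q_r$ by $w_1\cdots w_{k-1}$ and use (2.1). At $x^r$ and its permutations, the new denominator equals
$$\prod_{i<k}\frac{x_i^0+2}{x_i^r}\ \prod_{i\ge k}(x_i^0+2)\ \ge\ (2\Pi)^{-n}.$$
So $q_r$ is $(2\Pi)^n$-tame on $\Omega_r'$. Let $A_1$ be the corresponding number from Lemma 4.2, and set $\kappa=1/(12M\Pi^2A_1)$. By Proposition 4.3 and (6.2),
$$-D_{F_r}\sqsupseteq\Big(\frac1{12M\Pi^2}-\kappa A_1\Big)(R_1+R_2)=0\quad\text{on }\Omega_r'.\tag{6.3}$$

We claim that $g=\nabla F_r(y)$ satisfies $g_1\le\dots\le g_n$ for every $y\in\Omega_r$. Let $y'$ be $y$ with coordinates $i$ and $i+1$ exchanged. If $i\ne k-1$, then $y'\in\Omega_r'$, and (6.3) gives
$$0\le-D_{F_r}(y',y)=(g_{i+1}-g_i)(y_i-y_{i+1}).$$
For the remaining index, Proposition 4.3(2) gives $g_k-g_{k-1}\ge1/(2\Pi)-2\kappa A_1>0$. This proves the claim.

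*Step 3: going back to $\Omega_0$.* Let $x,y\in\Omega_t$, $T=T_{\epsilon_t}$ and $g=\nabla F_{t+1}(Ty)$. Since $s_n$ is linear, the chain rule and summation by parts give
$$\nabla F_t(y)=g_n(1+\epsilon_t)\mathbf 1-\sum_{l<n}(g_{l+1}-g_l)\nabla s_l(y),\tag{6.4}$$
$$-D_{F_t}(x,y)=-D_{F_{t+1}}(Tx,Ty)+\sum_{l<n}(g_{l+1}-g_l)D_{s_l}(x,y).\tag{6.5}$$
As $s_l$ is convex and symmetric, the same exchange argument shows that $\nabla s_l(y)$ has nonincreasing coordinates. By (6.4) and downward induction, $\nabla F_t$ has nondecreasing coordinates on $\Omega_t$ for every $t$.

The weights $g_{l+1}-g_l$ in (6.5) are therefore nonnegative functions of $y$. By (6.3) and Lemma 5.4,
$$-D_{F_0}\ \text{ is a sum of at most }\ n^{O(1)}+2n^5r\ \text{ squares on }\Omega_0.\tag{6.6}$$

*Step 4: removing the shift.* In the coordinates $\zeta$, the map $L^{-1}$ is
$$w_i\mapsto w_i+\delta(n-i)w_i\quad(i<k),\qquad x_i\mapsto x_i-\delta\frac{n-i}{1+\delta(n-k)}\,x_k\quad(i\ge k).$$
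Each coordinate changes by $\delta$ times a linear form with coefficients of absolute value at most $n$. Changing the coordinates one at a time, we get
$$P\circ L^{-1}=P+\delta P^\sharp,\qquad Q\circ L^{-1}=Q+\delta Q^\sharp,$$
where $P^\sharp$ and $Q^\sharp$ are $n$-expressions with at most $n^2$ terms of three factors each. Hence
$$\rho\circ L^{-1}=\rho+\delta G^\sharp,\qquad G^\sharp=\frac{P^\sharp Q-PQ^\sharp}{Q\cdot(Q\circ L^{-1})}.$$
By Lemma 2.3, both factors of the denominator are at least $1$ on $\Omega_0$. With (6.2), this shows that $G^\sharp$ is $n^2\Pi$-tame on $\Omega_0$. So $D_{G^\sharp}\sqsubseteq A_2(R_1+R_2)$, with $A_2$ from Lemma 4.2. Also by (6.2),
$$D_q=\sum_i\frac{(x_i-y_i)^2}{(x_i+2)(y_i+2)^2}\sqsupseteq(3n^2\Pi)^{-3}(R_1+R_2)\quad\text{on }\Omega_0.$$

Now choose $\delta=\kappa(3n^2\Pi)^{-3}/A_2$, so that $\kappa D_q-\delta D_{G^\sharp}\sqsupseteq0$. The logarithms of $M,\Pi,A_1,A_2$ are $n^{O(1)}$, and hence so is $\log(1/\delta)$. By (6.1), $r=n^{O(1)}$. Then (6.6) gives
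$$-D_{\rho\circ L^{-1}}=-D_{F_0}+\big(\kappa D_q-\delta D_{G^\sharp}\big)\sqsupseteq0\quad\text{on }\Omega_0 .$$
Since $L$ is linear, $D_\rho(x,y)=D_{\rho\circ L^{-1}}(Lx,Ly)$. Thus $-D_\rho\sqsupseteq0$ on $\Omega$. ∎

### 6.2 The cones and their duals

**Theorem 6.3.** *There is an absolute constant $c$ such that, for all $1\le k\le n$, the cones $K_{E_k}\subseteq\mathbb R^n$ and $K_{E_k}^*$ have SOC representations of size $O(n^c)$.*

*Proof.* The cases $k=1$ and $k=n$ are a half-space and the orthant. By Fact 2.1, appending zero coordinates does not affect membership in $K_{E_k}$. So for the primal cone we may assume $n\ge20$ and $2\le k\le n-1$.

Propositions 3.5, 6.1 and 6.2 give cones $C_1,C_2$ with $\mathcal K_i\subseteq C_i\subseteq K_{E_k}$ and with SOC representations of size $n^{O(1)}$. By Lemma 2.3, a point of $K_{E_k}\cap\mathbb R^n_\downarrow$ with $x_k=0$ lies in $\mathbb R^n_+$. Hence
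$$K_{E_k}\cap\mathbb R^n_\downarrow=(C_1+C_2+\mathbb R^n_+)\cap\mathbb R^n_\downarrow .$$

The cone $K_{E_k}$ is convex and invariant under permutations. So $x\in K_{E_k}$ if and only if $x$ is majorized by some $z\in K_{E_k}\cap\mathbb R^n_\downarrow$, that is, lies in the convex hull of the permutations of $z$. For ordered $z$, this holds exactly when $E_1(x)=E_1(z)$ and there are $t_1,\dots,t_{n-1}$ with
$$l\,t_l+\sum_i\max\{x_i-t_l,0\}\le z_1+\dots+z_l\qquad(1\le l<n)$$
(see [3]). These conditions take $O(n^2)$ linear inequalities, which completes the representation of $K_{E_k}$. Proposition 3.2 gives the representation of $K_{E_k}^*$. ∎

### 6.3 Derivative cones and linear relaxations

**Corollary 6.4.** *Let $\mathcal A(x)$ be a linear pencil of symmetric block-diagonal matrices of order $n$, with blocks of order at most $m$, and let $\mathcal A(d)\succ0$. For $0\le j<n$, the closed hyperbolicity cone of the $j^{th}$ derivative of $\det\mathcal A$ in direction $d$ has a semi-definite representation of size $n^{O(1)}$ with blocks of order at most $\max\{m,2\}$. In particular, derivative cones of a product of $n$ linear forms have SOC representations of size $n^{O(1)}$.*

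*Proof.* After a blockwise congruence, $\mathcal A(d)=I$. The cone then consists of the $x$ for which the spectrum of $\mathcal A(x)$ lies in $K_{E_{n-j}}$ (see [15]). Equivalently, the spectrum of each block is majorized by an ordered vector, and these vectors together form a point of $K_{E_{n-j}}$. For one block, the majorization takes $O(m)$ matrix inequalities of order at most $m$ (see [18, Proposition 1]). Now apply Theorem 6.3. ∎

**Corollary 6.5.** *Let $2\le k\le n$ and $0<\varepsilon<1/2$. There is a cone $K^\varepsilon$, the linear image of a cone defined by $n^{O(1)}\log(1/\varepsilon)$ linear inequalities, such that*
$$K_{E_k}\subseteq K^\varepsilon\subseteq\{x:\ x+\varepsilon E_1(x)\mathbf 1\in K_{E_k}\}.$$

*Proof.* Write $K_{E_k}=\pi(\mathcal L\cap\mathcal S)$ as in Proposition 3.2, with matrices of order $N=n^{O(1)}$. The set $\{Z\in\mathcal L\cap\mathcal S:E_1(\pi Z)=1\}$ is compact. After a blockwise congruence, the determinant is maximized on it at $I$. The optimality condition reads $\operatorname{tr}Z=NE_1(\pi Z)$ for all $Z\in\mathcal L$.

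By Ben-Tal and Nemirovski [4], $\mathbb S^2_+$ lies in a projection of a cone with $O(\log(N/\varepsilon))$ linear inequalities, and all points $Y$ of this projection satisfy $\operatorname{tr}Y\ge0$ and $Y+\frac\varepsilon N(\operatorname{tr}Y)I\succeq0$. Relax every block of order two in this way to define $K^\varepsilon$.

If $Z$ is feasible for the relaxation and $x=\pi Z$, then $E_1(x)\ge0$ and $Z+\varepsilon E_1(x)I\in\mathcal L\cap\mathcal S$. So $x+\varepsilon E_1(x)\pi(I)\in K_{E_k}$. Finally, $|\pi(I)|\le E_1(\pi(I))=1$, so $\mathbf 1-\pi(I)\in\mathbb R^n_+\subseteq K_{E_k}$. ∎

**Remark 6.6** (Concluding comments). The block order in Theorem 6.3 is the least possible. For $2\le k\le n-1$, the polynomial $E_k$ has no linear factor, so $K_{E_k}$ is not polyhedral. The theorem has no analogue for derivative relaxations of the full positive semi-definite cone. Those of degree at least three contain $\mathbb S^3_+$ as a linear section, and so have no SOC representation (see [7], [17]).

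We have not optimized the exponent $c$. Proposition 3.5 specifies its subspace through an infinite family of equations, and we claim no bound on the bit length of the coefficients or on the time needed to compute them. Finding a representation of practical size remains open.
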